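# Chaos threshold and scale-free spike-time jitter near the saddle-node loop bifurcation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuron can use spike times as a code only if the same stimulus evokes the same spikes. Phase reduction predicts that weak noise always has this effect on a tonically firing cell, and that the effect peaks at the saddle-node loop (SNL) bifurcation. We determine what the full dynamics does there. We consider mean-driven conductance-based models with any number of gates and a white-noise stimulus. We assume that no attractor competes with the loop, and we impose a non-degeneracy condition that can be read off from the gating kinetics. As the SNL point is approached, we prove three laws in terms of one rescaled stimulus amplitude $s$. (i) The Lyapunov exponent per spike is asymptotically $\mathbb E\log|1+sN|$, with $N$ standard normal. The neuron is therefore chaotic for $s>s_c\approx1.556$, although the stimulus is vanishingly weak and firing is almost periodic. (ii) Above this threshold, the trial-to-trial jitter of spikes is asymptotically uniform on a logarithmic scale that extends up to the interspike interval. (iii) Over suitably long windows, the mean-square difference between the spike counts of two trials is then only logarithmically smaller than for independent stimuli.

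## I. Introduction

Cortical neurons respond to repeated injections of a fluctuating current with nearly identical spike trains [2]. For tonically firing cells, this reliability is usually explained with the phase-response curve (PRC). A phase oscillator with a smooth, non-constant PRC has a negative Lyapunov exponent under weak noise, and a steeper PRC makes it more negative [3].

Hesse, Schleimer and Schreiber [1] argued that a change in membrane capacitance takes type-I neurons to an SNL bifurcation [4], and showed that the PRC becomes very steep there. They concluded that reliability peaks at this point. However, the steeper the PRC, the weaker the stimulus must be for phase reduction to apply. Their argument thus leaves open how reliable a neuron near the SNL point is.

That noise can make a neuron unreliable is known from simulations and formal analysis [5]. Chaos has also been observed numerically in a kicked neuron near a homoclinic bifurcation [6], and phase slips in integrate-and-fire models with a discontinuous PRC [3]. The underlying shear mechanism [7] has been proved to produce chaos for periodically forced saddle loops [8], and for white-noise forcing of a linear shear flow, the Hopf normal form and certain weakly damped systems [9–12]. Those stochastic results concern Lyapunov exponents. They do not cover the SNL bifurcation, and they do not say how far apart two trials end up.

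In this study, we obtain the exponent, the long-time distribution of the jitter, and the variability of spike counts for the full model. The results are asymptotic, and hold under assumptions (A1)–(A3) in the mean-driven regime of Eq. (7).

Several ingredients have precedents. The function $\mathbb E\log|1+sN|$ and its zero are known from one-dimensional random maps [13,14]. The inverse relation between the density of a phase difference and its diffusivity is known from phase models [15]. The slow part of the PRC is that of a quadratic integrate-and-fire neuron with finite reset [16]. Randomness is used to keep tangent vectors away from contracting directions in Ref. [17].

Sections II and III introduce the reliability measures and the model. Section IV describes the mechanism, Sec. V states the three theorems, and Sec. VI shows how to check the non-degeneracy condition. The appendices contain the proofs.

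## II. Reliability of a spike-based encoder

Two *trials* $X_t$ and $\hat X_t$ are responses of one neuron to one stimulus $\sigma\dot W$ from different initial states. We compare them in three ways.

1. The *Lyapunov exponent* is $\lambda=\lim_{t\to\infty}t^{-1}\log\|\partial X_t/\partial X_0\|$, taken with respect to an ergodic stationary distribution.
2. The *jitter* $D(t)$ is the distance from the first spike of $X$ after time $t$ to the nearest spike of $\hat X$.
3. The *counts* $n(t)$ and $\hat n(t)$ are the numbers of spikes in a window that starts at $t$.

An overline denotes a long-time average: $\overline A$ is any limit point of $t^{-1}\int_0^tA(t')\,dt'$ as $t\to\infty$.

For an oscillator with period $T$ and PRC $Z$, phase reduction predicts [3]

$$\lambda T\approx-\frac{\sigma^2}{2}\int_0^TZ'(t)^2\,dt .\tag{1}$$

Up to normalization, this is the measure of reliability used in Ref. [1].

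## III. Conductance-based neuron model

The state $X=(v,m)$ consists of the voltage and finitely many gates $m_i\in[0,1]$:

$$\begin{aligned}dv&=C_{\rm m}^{-1}\Big[I-g_{\rm L}(v-v_{\rm L})-\sum_jg_j(v,m)(v-v_j)\Big]dt+\sigma\,dW,\\ dm_i&=\big[\alpha_i(v)(1-m_i)-\beta_i(v)m_i\big]dt .\end{aligned}\tag{2}$$

Here $g_{\rm L}>0$, the conductances $g_j\ge0$ are bounded, and the rates are positive. We abbreviate Eq. (2) as $dX=F(X;p)\,dt+\sigma e\,dW$. The vector $e$ points in the voltage direction, $p$ collects any parameters, and $F$ is $C^\infty$. Uniformly for small $p$,

$$vF_v\le C-cv^2,\qquad\|DF\|\le C\exp(C|v|).\tag{3}$$

The first bound follows from the leak. The second is assumed, and holds for the usual rate functions. At $p=0$ we require the following.

**(A1) SNL bifurcation.** There is a non-degenerate saddle-node $X_*$ whose nonzero eigenvalues have negative real part. Its outgoing orbit $\Gamma$ returns to $X_*$ within the strongly stable manifold. Both the small and the big SNL of Ref. [1] are allowed.

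**(A2) No competing attractor.** Every state can be steered arbitrarily close to $X_*$ by an input current of arbitrarily small $L^2$ norm. This holds, for example, if all orbits except finitely many repelling equilibria accumulate at $X_*$.

**(A3) No hidden direction.** Let $\ell$ be the left null vector of $DF(X_*)$. Consider the vector fields $V$ that lie in the Lie algebra generated by $F$ and $e$ and vanish at $X_*$. No nonzero subspace of $\ker\ell$ is invariant under all the matrices $DV(X_*)$.

To define spikes, we fix a small disc transverse to $\Gamma$ and a closed ball around $X_*$ that is disjoint from it. A spike is the first hit of the disc after a visit to the ball.

## IV. The orbit flip puts a step into the PRC

### A. Slow passage

By the reduction theorem [18, Chap. 5], there are coordinates $x=h(X;p)$ and $y$ near $X_*$, of any prescribed finite smoothness in $(X,p)$, in which the noise-free dynamics is

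$$\dot x=f(x;p),\qquad\dot y=A(x,y;p)\,y .\tag{4}$$

We work in a small box $|x|,|y|\le\rho$, in which $y$ contracts exponentially in a suitable norm. We orient and shift $x$ so that $f''>0$ and $f$ has its minimum $\mu$ at $x=0$. Then $f\asymp\mu+x^2$ for $\mu>0$, where $\asymp$ means equality up to bounded factors.

The equation $\ell\,DF(X_*)=0$ gives

$$\ell_i=\ell_v\,\frac{\partial F_v/\partial m_i}{\alpha_i+\beta_i},\tag{5}$$

so $\ell_v\neq0$. We can therefore normalize $\ell=dh(X_*)$ by $\ell e=1$, reversing the signs of $e$ and $W$ if necessary.

Let $\Gamma_p$ be the orbit through $(x,y)=(\rho,0)$ at time zero, so that $\Gamma_0=\Gamma$. Let $\varphi_t$ be the flow of $f$. After re-entering the box, this orbit has $x=\varphi_t(\nu)$ for a unique *reset value* $\nu$. By (A1), $\nu=O(|p|)$. Put

$$\tau(x)=\int_\nu^x\frac{dx'}{f(x')},\qquad T=\tau(\rho),\qquad\bar Z(\theta)=\frac1{f(\tau^{-1}\theta)}\quad(0\le\theta<T).$$

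Thus $T$ is the duration of one lap. The function $\bar Z$, extended periodically, is the PRC on the slow time scale. It jumps by $1/f(\nu)+O(1)$ at the spike.

### B. Shape of the step

At $p=0$, let $\psi$ be the solution of the adjoint equation $\dot\psi=-\psi\,DF(\Gamma)$ that equals $dh(\Gamma(t))$ for large $t$. This covector does solve the equation, as one sees by differentiating $dh\,F=f(h)$ and using $f'(0)=0$. The profile of the step is

$$z(t)=\psi(t)e .$$

As $t\to+\infty$, $z\to1$ exponentially. Moreover, $\psi\dot\Gamma=f(0)=0$. For $t\le0$, the covector $\psi$ therefore has only $y$ components, and $z\to0$ exponentially as $t\to-\infty$. The derivative $z'$ decays exponentially at both ends.

With norms in $L^2(\mathbb R)$, define $\kappa=\|z'\|>0$ and $\omega(\delta)=\|z(\cdot+\delta)-z\|$. The function $\omega$ is even and subadditive, and

$$\omega(\delta)\asymp\min(|\delta|,|\delta|^{1/2}),\qquad\omega(\delta)/|\delta|\to\kappa\quad(\delta\to0).\tag{6}$$

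### C. The mean-driven regime

We measure the stimulus by

$$J=\sigma/f(\nu),\qquad s=\kappa J,\qquad\gamma=J/\sqrt T .$$

The number $\gamma$ is the order of the relative fluctuation of interspike intervals. Fix any small $a>0$. We call $(p,\sigma)$ *admissible* if

$$\mu>0,\qquad|p|\le\sqrt\mu/a,\qquad a\le s\le T^{1/2-a}.\tag{7}$$

Then $T\asymp\mu^{-1/2}$, and both $\sigma$ and $\gamma$ vanish as $\mu\to0$. With current and capacitance as parameters, $\mu$ is comparable to the distance $|I-I_{\rm SN}|$ from the fold. The admissible region then has the form $|C_{\rm m}-C_{\rm SNL}|\lesssim|I-I_{\rm SN}|^{1/2}$.

Two trials with lag $\delta$ climb the step at different times. In between, the stimulus shifts the phase of the leading trial only. For short lags, Lemma 5 shows that one spike acts as

$$\delta\mapsto\delta+J\omega(\delta)N$$

up to a small error. This is a random multiplication for $|\delta|\ll1$. For $|\delta|\gg J^2$, it is a random walk with variance about $J^2|\delta|$.

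## V. Reliability around SNL bifurcations

In the three theorems, $o(1)$ refers to $\mu\to0$. It is uniform over admissible parameters, and over stationary distributions or initial states.

### A. Reliability has an optimum and then turns into chaos

Let $\Lambda(s)=\mathbb E\log|1+sN|$, with $N$ standard normal.

**Theorem 1.** *Assume (A1)–(A3). For admissible parameters and every ergodic stationary distribution,*

$$\lambda T=\Lambda(s)+o(1).$$

To find the shape of $\Lambda$, write $\Lambda(s)=\log s+G(1/s)$ with $G(u)=\mathbb E\log|u+N|$. Differentiating the Gaussian density gives $G''=1-uG'$. Hence

$$G'(u)=\int_0^u\exp\frac{t^2-u^2}2\,dt,\qquad s\Lambda'(s)=G''(1/s).$$

The function $G'$ vanishes at $0$ and $\infty$, and $G'''=-G'<0$ at every positive zero of $G''$. So there is exactly one such zero. Consequently, $\Lambda$ falls from $0$ to a single minimum and then increases to infinity, crossing zero once, at a point $s_c$. Numerically, the minimum is about $-0.245$ at $s\approx0.765$, and $s_c\approx1.556$ [14].

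Inserting the step $z/f(\nu)$ into Eq. (1) gives $-s^2/2$, which is the leading term of $\Lambda$ at small $s$. The gain in reliability predicted in Ref. [1] is thus real but bounded. At best, small lags shrink by a typical factor of about $0.78$ per spike. Beyond the amplitude $s_cf(\nu)/\kappa\asymp\mu$, they grow.

### B. Jitter is spread evenly over all scales

**Theorem 2.** *Assume (A1)–(A3), admissible parameters and $s\ge s_c+a$. For any two distinct initial states and $0\le\theta\le1$,*

$$\overline{\mathbb P\big(D\le\gamma^{2(1-\theta)}T\big)}=\theta+o(1).$$

In other words, $\log D$ is asymptotically uniform between $\log J^2$ and $\log T$. Even for a fixed $s$ slightly above $s_c$, the median jitter is $T^{1/2+o(1)}$, far longer than a spike.

### C. Spike counts are only logarithmically reproducible

Let $\zeta=f(\nu)^2T^{-1}\int_0^T\bar Z^2\,d\theta$, which is of order one.

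**Theorem 3.** *Under the hypotheses of Theorem 2, count spikes in windows of length $KT$, where $K=\gamma^{-3}$. Then*

$$\overline{\mathbb E(\hat n-n)^2}=\frac{K\gamma^2}{4\log(1/\gamma)}\,(1+o(1)).$$

*If the trials instead receive independent stimuli, the same quantity is $2\zeta K\gamma^2(1+o(1))$.*

At $C_{\rm m}=C_{\rm SNL}$ we have $\nu=O(\mu)$. Then $\mu\bar Z(\theta)$ approaches $\cos^2(\pi\theta/2T)$, and $\zeta\to3/8$. Freezing the stimulus therefore leaves the fraction $1/(3\log(1/\gamma))$ of the count variability, although the model has no intrinsic noise.

## VI. Absence of hidden directions in standard models

The classical rate functions have poles at complex voltages, which makes (A3) easy to check.

**Proposition.** *Write $X_*=(v_*,m_*)$. Suppose that at $X_*$ the rates $\alpha_i+\beta_i$ are distinct and all $\partial F_v/\partial m_i$ are nonzero. Suppose that $F(\cdot,m_*)$ and $\partial_mF(\cdot,m_*)$ extend meromorphically to $\mathbb C$. If at some point exactly one component of $F(\cdot,m_*)$ has a pole, and $\partial_mF(\cdot,m_*)$ has no pole of higher order there, then (A3) holds.*

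*Proof.* The Lie algebra contains all fields $V=\partial_v^kF$. Let $\mathcal V$ be the real span of their pairs $(V,DV)(X_*)$. By Taylor expansion and analytic continuation, the complexification of $\mathcal V$ contains $(F,DF)(v,m_*)$ for every regular $v$. It hence contains every Laurent coefficient of this function.

At the given pole, the most singular coefficient comes from $\partial_vF$ alone. It is a nonzero multiple of $(0,e_j\otimes dv)$ for a coordinate vector $e_j$. So some $V$ has $V(X_*)=0$ and $DV(X_*)=e_j\otimes dv$.

By Eq. (5), $\ell e_j\ne0$. An invariant subspace of $\ker\ell$ must therefore lie in $\ker dv$. If it were nonzero, its complexification would contain an eigenvector of $DF(X_*)$ without voltage component. As the rates are distinct, this vector would point along a single gate $m_i$. That contradicts $\partial F_v/\partial m_i\ne0$. ∎

For the Wang–Buzsáki model [19] used in Ref. [1], the rate $\beta_h$ has a simple pole at $v=-28+10\pi\mathrm i$, where all other gating functions are regular. At the saddle-node voltage, about $-60$ mV, the two gates relax at about $0.58$ and $0.87\ {\rm ms}^{-1}$, and both affect the current. So (A3) holds for every capacitance.

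## VII. Discussion

The steep PRC at an SNL point has two opposite effects. It first speeds up locking to a stimulus, as found in Ref. [1]. Once the stimulus can often reverse the order of two nearby trials within one spike, it drives them apart. Within the admissible range, the best reliability per spike for a given weak stimulus is thus found where $f(\nu)\approx1.31\,\kappa\sigma$, at a positive distance from the bifurcation.

Interspike intervals are almost constant on both sides of the threshold, so the transition is best sought by comparing trials. The details of the spike enter the threshold only through the single number $\kappa$.

Our results have limits. Assumptions (A1) and (A2) concern the global phase portrait, and we do not verify them for a particular model; SNL points are located numerically in Ref. [1]. Below $s_c$ we prove that the exponent is negative, but not that arbitrary trials merge. We do not treat fluctuation-driven firing, $\gamma\gtrsim1$. Finally, Theorems 2 and 3 are statements on a logarithmic scale, so convergence may be slow.

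## Appendix A: Dynamics of a single trial

### 1. Conventions

Put $\epsilon=\sqrt\mu$, $L=\log(1/\epsilon)$ and $R=\lceil L^3\rceil$. Constants $c,C$ may depend on the model and on $a$. The symbol $\tilde O$ means $O$ up to a fixed power of $L$. Admissibility gives

$$T\asymp\epsilon^{-1},\quad f(\nu)\asymp\epsilon^2,\quad J\ge c,\quad\sigma\asymp J\epsilon^2\asymp\gamma\epsilon^{3/2},\quad c\epsilon^{1/2}\le\gamma\le C\epsilon^a .$$

A quantity is *negligible* if it is $O(\epsilon^k)$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. This property survives polynomially many intersections.

If $M$ is a continuous martingale with polynomially bounded quadratic variation $[M]$, then w.o.p.

$$|M_t-M_{t'}|\le L\big([M]_t-[M]_{t'}+\epsilon^{10}\big)^{1/2}\quad\text{for all }t'\le t .\tag{8}$$

This follows from a time change to Brownian motion and Gaussian tail bounds. Pathwise estimates below hold w.o.p. on $[0,2T^4]$. Auxiliary martingales are stopped if one of these estimates fails.

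For a bounded path $w$, let $\Phi_t^w(X)$ solve $X_t=X+\int_0^tF\,dt'+ew(t)$. The choice $w=\sigma W$ gives Eq. (2). Paths carry the supremum norm.

### 2. The spike

**Observation 0. The flow is controlled for times up to $3R$.** *At $p=0$, let $\bar X(t)$ be either $X_*$ or $\Gamma(t-R+u)$ with $|u|\le1$. Within distance $\epsilon^{1/4}$ of $(\bar X(0),0,0)$ and for $t\le3R$, the derivatives of $\Phi^w_t(X)$ in $(X,p,w)$ of each fixed order are $\tilde O(1)$.*

*Proof.* The linearized flow along $\bar X$ has norm $O(R^2)$ between any two times. Indeed, on the outgoing part of $\Gamma$ it contracts $y$ and multiplies $x$ perturbations by a ratio of values of $f$, where $f\ge cR^{-2}$. On the incoming part, and at $X_*$, it is bounded because $f'(0)=0$.

Variation of constants now gives a fixed-point equation for $X_t-\bar X(t)-ew(t)$ with Lipschitz constant $\tilde O(\epsilon^{1/4})$. Implicit differentiation yields the bounds. ∎

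**Lemma 1. A spike responds linearly to the stimulus.** *Start at $\tau(x)=T-R+u$, with $|u|\le1$ and $|y|,\|w\|=\tilde O(\sigma)$. Let $\mathcal T$ be the value of $\tau(x)$ at time $3R$. Then*

$$\mathcal T=2R+u+\frac1{f(\nu)}\int_0^{3R}z(t-R+u)\,dw(t)+\mathcal E,$$

*where $\mathcal E$ and $\partial_u\mathcal E$ are $\tilde O(\gamma^2)$, and $\partial_y\mathcal E=\tilde O(J)$.*

*Proof.* Let $\mathcal H(u,y,w)$ be the final value of $x$. We expand it around $y=w=0$, where it equals $\bar x=\tau^{-1}(2R+u)$.

For $p=0$, its $w$ derivative there is $w\mapsto\int z(t-R+u)\,dw$, by the definition of $\psi$. Restoring $p$ changes this functional and its $u$ derivative by $\tilde O(\epsilon)$. The derivatives $\partial_y\mathcal H$ and $\partial_u\partial_y\mathcal H$ are negligible there, because $y$ perturbations contract for at least $R/2$ time units without affecting $x$.

Observation 0 and Taylor's formula give

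$$\mathcal H=\bar x+\int z(t-R+u)\,dw+\tilde O(\sigma\epsilon),$$

also after one $u$ derivative, and $\partial_y\mathcal H=\tilde O(\sigma)$. Between $\bar x$ and $\mathcal H$, we have $f=f(\nu)(1+\tilde O(J\epsilon))$. Now apply $\tau$, using $\tau'=1/f$, $\partial_u\bar x=f(\bar x)$ and $J^2\epsilon\asymp\gamma^2$. ∎

### 3. The phase

A *window* starts when $\tau(x)$ reaches $T-R$ and lasts $3R$. The interval between two windows is a *passage*.

**Lemma 2. Trials near the loop fire regularly.** *There is a fixed open neighborhood $\mathcal N$ of the loop such that the following holds w.o.p. from any initial state in $\mathcal N$. After a time $O(TL)$, the trial alternates between windows, to which Lemma 1 applies, and passages of duration $\asymp T$. During passages, $-C\epsilon\le x\le C/R$ and $|y|=\tilde O(\sigma)$. There is exactly one spike per window, at time $R+O(1)$ after its start, and there are no others.*

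*Proof.* In the box, $|y_{t+1}|\le q|y_t|+C\sigma L$ with a fixed $q<1$, and

$$dx=f\,dt+\sigma\,\partial_eh\,dW+O(\sigma^2)\,dt .$$

Where $|x|+\epsilon\asymp d$, the drift is $\asymp d^2$. By Eq. (8), the other terms move $x$ by only $O(\sigma Ld^{-1/2})=O(\gamma Ld)$ in a time $O(1/d)$. Each dyadic range of $d$ is thus crossed from left to right in a time $\asymp1/d$.

A trial that enters with small $x_0$ therefore leaves at $x=\rho$ after a time between $c/(|x_0|+\epsilon)$ and $CT$. It then has

$$|y|\le C\exp\big[-c/(|x_0|+\epsilon)\big]+C\sigma L .$$

It follows $\Gamma_p$ for a bounded time and re-enters with $|x|\le|x_0|/2+C\epsilon$.

For small $\mathcal N$, the first $x_0$ is small, so $|x_0|\le C\epsilon$ after $O(L)$ laps. The next window then starts with $|y|\le C\sigma L$. By Observation 0, the trial stays within $\tilde O(\sigma)$ of $\Gamma_p$ during this window, which gives the statement on spikes. It ends with $|x|\le C\epsilon$ and $|y|=\tilde O(\sigma)$, and the argument repeats. ∎

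We now define an adapted phase $\Theta_t$. In the $k$th passage, $\Theta=kT+\tau(x)$. In a window that starts at $t^\circ$, we set $d\Theta=dt+Jz(t-t^\circ-R)\,dW$. By Lemma 1, $\Theta$ jumps by $\tilde O(\gamma^2)$ at the end of the window. Between these jumps,

$$d\Theta=dt+\sigma Z_t\,dW+\sigma^2Y_t\,dt .$$

In windows, $Y_t=0$. In passages, Itô's formula gives

$$Z_t=\frac{\partial_eh}f,\qquad Y_t=\frac{\partial_e^2h}{2f}-\frac{f'(\partial_eh)^2}{2f^2}.\tag{9}$$

Since $|f'|\le C\sqrt f$, we always have $|Z_t|\le CT^2$ and $|Y_t|\le CT^3$. By Eq. (8),

$$|\Theta_t-\Theta_{t'}-(t-t')|\le CJL\,(1+t-t')^{1/2}\qquad(0\le t-t'\le3T).\tag{10}$$

Let $\bar Y$ be the periodic extension of $(-f'/2f^2)\circ\tau^{-1}$ from $[0,T)$. Away from their jumps, $\bar Z$ and $\bar Y$ have Lipschitz constants $CT$ and $CT^2$. In passages, $\partial_eh=1+O(|x|+\epsilon)$. Therefore

$$Z_t=\bar Z(\Theta_t)+O(T),\qquad Y_t=\bar Y(\Theta_t)+O(T^2),\tag{11}$$

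except in windows and when $\tau(x)<0$. By Eq. (10), these *exceptional times* have measure $\tilde O(J^2)$ per lap.

### 4. Excursions from the loop

**Lemma 3. Stationary distributions concentrate near the loop.** *Stationary distributions exist, and each satisfies $\pi(\mathcal N^c)\le C\exp(-c/\sigma^2)$. Moreover, $\mathbb E\exp(c_0v^2)\le C$ holds under $\pi$, and from any initial state at all sufficiently large times.*

*Proof.* For small $c_0$, Eq. (3) shows that the generator maps $V=\exp(c_0v^2/\sigma^2)$ to at most $\exp(C/\sigma^2)-V$. This gives existence and, by Jensen's inequality, the moment bound. It also gives a fixed compact set $\mathcal K$ with $\pi(\mathcal K^c)\le\exp(-1/\sigma^2)$.

The rest is a Freidlin–Wentzell argument [20]. For $p=\sigma=0$, orbits that enter the box with $x_0\le0$ converge to $X_*$. For small $x_0>0$, the estimate in Lemma 2 at least halves $|x_0|$ on each lap. The loop is thus asymptotically stable, and for some $t_0$ the flow maps $\overline{\mathcal N}$ into $\mathcal N$. Hence, from any state in $\mathcal N$,

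$$\mathbb P(X_{t_0}\notin\mathcal N)\le C\exp(-c_1/\sigma^2).$$

By (A2) and compactness, finitely many controls of squared norm below $c_1/2$ suffice to steer every state of $\mathcal K$ well inside $\mathcal N$ at a common time $kt_0$. Girsanov's theorem and the Cauchy–Schwarz inequality give $\mathbb P(X_{kt_0}\in\mathcal N)\ge c\exp(-c_1/2\sigma^2)$ on $\mathcal K$.

Under $\pi$, the probabilities of entering and of leaving $\mathcal N$ between times $0$ and $kt_0$ are equal. Therefore

$$c\,\pi(\mathcal K\setminus\mathcal N)\exp(-c_1/2\sigma^2)\le Ck\exp(-c_1/\sigma^2).\qquad∎$$

## Appendix B: Dynamics of the lag between two trials

Both trials start in $\mathcal N$, and hats refer to the second one. Let $\delta=\hat\Theta-\Theta$, and let $t_k$ be the first time at which $\Theta=(k+\frac12)T$. We consider $t_k\ge T^2$ and put

$$\delta_k=\delta(t_k),\qquad r_k=\operatorname{dist}(\delta_k,T\mathbb Z).$$

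In the box, $\Delta x$ and $\Delta y$ denote the coordinate differences of the two trials.

### 1. The separation cannot hide in a stable direction

**Lemma 4. Noise restores the slow component.** *Suppose that at a stopping time both trials have $|x|\le C\epsilon$ and $|y|=\tilde O(\sigma)$, and that their distance is $d>0$. The following holds w.o.p., uniformly in $d$. After a time $R$, $|\Delta x|\ge d\exp(-L^2)$. From then until the next window starts, $|\Delta y|\le C|\Delta x|$. After a time $2R$, this improves to $|\Delta y|=\tilde O(\sigma)|\Delta x|$.*

*Proof. Step 1: some input detects each direction.* At $p=0$, put $G_\xi(w)=D(h\circ\Phi_1^w)(X_*)\xi$. We claim that there is a $j_0$ such that, for every $\xi\ne0$, some derivative of $G_\xi$ at $0$ of order $0\le j\le j_0$ is nonzero along some smooth path $w_0$ with $w_0(0)=0$. This is an observability argument in the sense of Ref. [21].

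By (A3), finitely many covectors $\ell\,DV_1(X_*)\cdots DV_k(X_*)$ span the dual space. Since the $V_i$ vanish at $X_*$, each is the differential at $X_*$ of an iterated Lie derivative of $h$. Expanding the brackets, we find a $j_0$ such that the Lie derivatives of $h$ along words in $F$ and $e$ of length at most $j_0$ have spanning differentials. This $j_0$ does not depend on $h$, and we take $h$ of class $C^{j_0+4}$.

Suppose that the claim fails for $\xi$. By polarization and bounded convergence, all derivatives of $G_\xi$ up to order $j_0$ also vanish along step functions. A jump of size $\theta$ acts as the translation $S_\theta$ by $\theta e$. The final stretch of flow can be dropped, because $h\circ\Phi^0_t=\varphi_t\circ h$ and $\varphi_t'\ne0$. Thus, for all small $t_i>0$,

$$D\big(h\circ S_{\theta_k}\circ\Phi^0_{t_k}\circ\dots\circ S_{\theta_1}\circ\Phi^0_{t_1}\big)(X_*)\,\xi=O(|\theta|^{j_0+1}).$$

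Differentiating at $t_i=\theta_i=0$ shows that all the spanning differentials annihilate $\xi$, a contradiction.

By compactness, finitely many pairs $(w_0,j)$ serve all unit vectors $\xi$, with a uniform lower bound on the derivative. We normalize $\|\dot w_0\|_{L^2}=1$.

*Step 2: the response is rarely small.* Restart time at the stopping time, and condition on the noise increments $w^+$ during $[1,R]$. The function

$$H=\varphi_{-(R-1)}\circ h\circ\Phi_{R-1}^{w^+}$$

equals $h$ when $w^+=0$. By Observation 0, which applies equally to the scalar field $-f$, it is $o(1)$-close to $h$ in $C^{j_0+2}$ within distance $\epsilon^{1/2}$ of $X_*$.

Put $\xi=(\hat X-X)/d$ and

$$G(w)=\big[H(\Phi_1^w\hat X)-H(\Phi_1^wX)\big]/d .$$

This is an average of derivatives in the direction $\xi$. For $\|w\|\le\epsilon$, its $w$ derivatives up to order $j_0$ are therefore within $o(1)$ of those of $G_\xi$ at $0$.

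Decompose $W=Nw_0+W^\perp$ on $[0,1]$, and condition also on $W^\perp$, which is independent of the standard normal $N$. The $j$th derivative of $\theta\mapsto G(\sigma W^\perp+\theta w_0)$ has modulus at least $c$ on $|\theta|\le\sigma L$.

We use the sublevel estimate [22]: if $|g^{(j)}|\ge c$ on an interval and $j\ge1$, then $\{|g|\le\eta\}$ has length at most $C_j(\eta/c)^{1/j}$. For $j=0$ and small $\eta$, the set is empty. Hence $|G|\ge2\exp(-L^2)$ w.o.p. Since $\varphi'_{R-1}=1+o(1)$ here, the first assertion follows.

*Step 3: the cone.* The random time-one map is within $C\sigma L$ of that of Eq. (4) in $C^1$. Thus, for some $q<1$,

$$\Delta x_{t+1}=(1+o(1))\Delta x_t+\tilde O(\sigma)|\Delta y_t|,\qquad|\Delta y_{t+1}|\le q|\Delta y_t|+\tilde O(\sigma)|\Delta x_t| .$$

The cone $|\Delta y|\le|\Delta x|$ is invariant, and outside it $\Delta y$ decays exponentially. A pair that is outside it at time $R$ would have $|\Delta x|\le Cd\exp(-cR)$, contrary to Step 2. Inside the cone, $|\Delta y/\Delta x|$ decreases geometrically to $\tilde O(\sigma)$. Non-integer times cost a constant factor. ∎

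We apply Lemma 4 when $\Theta$ first reaches $(k+\frac14)T$, provided the lag modulo $T$ is then at most $T/8$. By Eq. (10), the narrow cone therefore holds at $t_k$ whenever $r_k\le T/9$. In that case $|\hat X-X|\asymp\epsilon^2r_k$.

If $r_k>T/9$, the second trial is near $X_*$ when the first one next spikes. Their distance at $t_k$ is then at least $\exp(-CT)$. In both cases,

$$\log|\hat X_{t_k}-X_{t_k}|=\log r_k+O(T).\tag{12}$$

### 2. Short lags

**Lemma 5. One spike adds a Gaussian increment.** *Let $b=a/4$ and $r_k\le J^2\epsilon^{-b}$. Shift $\hat\Theta$ by a multiple of $T$ so that $|\delta_k|=r_k$. There is a standard normal $N_k$, independent of the past at $t_k$, such that w.o.p.*

$$\delta_{k+1}=\delta_k+J\omega(\delta_k)\big(N_k+O(\epsilon^b)\big),\qquad|\delta_{k+1}|\ge\exp(-CR)\,|\delta_k| .$$

*Proof. Passages.* While the cone holds, we differentiate Eq. (9) along the segment between the trials, using $d/d\tau=f\,d/dx$. This gives

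$$|\hat Z-Z|\le CT|\delta|,\qquad|\hat Y-Y|\le CT^2|\delta| .$$

Over a time $O(T)$, both the quadratic variation and the drift of $\log|\delta|$ are then $O(\gamma^2)$. So $\delta$ changes by a factor $1+O(\gamma L)$.

Let $t^\circ$ be the time at which the leading trial starts its window. Denote the lag at this time by $\delta^\circ=\delta_k(1+O(\gamma L))$, and put $r=|\delta^\circ|$. The two trials have $\tau(x)=T-R+u$ and $T-R+\hat u$, where one offset is $0$ and the other is $-r$. Consider

$$\mathcal I=\int\big[z(t-R+\hat u)-z(t-R+u)\big]\,dW(t^\circ+t),$$

taken over $[0,3R]$ if $r\le1$, and over $[0,3R+r]$ otherwise. Given the past at $t^\circ$, it is centered Gaussian. Let $N_k$ be its normalization. The standard deviation of $\mathcal I$ is $\omega(\delta^\circ)$ up to a negligible relative error. By subadditivity and Eq. (6), $\omega(\delta^\circ)=\omega(\delta_k)(1+\tilde O(\sqrt\gamma))$.

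*The spike for $r\le1$.* Put $t^+=t^\circ+3R$, and let $\delta^+$ be the difference of the values of $\tau(x)$ at $t^+$. At $t^\circ$ we have $|\Delta y|=\tilde O(\sigma r)$. The derivative bounds in Lemma 1 therefore give

$$\delta^+=\delta^\circ+J\mathcal I+\tilde O(\gamma^2r).$$

*The spike for $r>1$.* Since $\bar Z^{1/2}$ has bounded derivative, $\bar Z(\theta)\le C(1+T-\theta)^2$. While the follower is within $2r$ of its window, its phase thus has noise coefficient $\tilde O(\sigma r^2)$. Over a time $2r$, that phase deviates from unit speed by $\tilde O(\sigma r^{5/2}+\gamma^2r)=\tilde O(\gamma r)$. So the follower's window starts at $t^{\circ\circ}=t^\circ+r+\tilde O(\gamma r)$. Put $t^+=t^{\circ\circ}+3R$.

Throughout $[t^\circ,t^+]$, the leader has

$$f(\nu)Z_t=z(t-t^\circ-R)+O(\gamma),$$

and the follower has the same with $t^{\circ\circ}$. Within a window this is the definition. Before it, both sides are $O(\gamma)$. After it, both are $1+O(\gamma)$, because Eq. (10) gives $|\tau(x)|/T=\tilde O(\gamma^2\epsilon^{-b})$.

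The martingale part of $\delta/J$ thus differs from $\mathcal I$ by a martingale with quadratic variation at most

$$C\gamma^2(r+R)+C\omega(t^{\circ\circ}-t^\circ-r)^2+C|t^{\circ\circ}-t^\circ-r|=\tilde O(\gamma r).$$

Drift and jumps contribute $\tilde O(\gamma^2r)$ to $\delta$. By Eq. (8),

$$\delta^+=\delta^\circ+J\mathcal I+\tilde O\big(J\sqrt{\gamma r}+\gamma^2r\big).$$

*Lower bound.* If $r\le1$, the trials are at least $cr/R^2$ apart at $t^\circ$. If $r>1$, they are at least $c$ apart at $t^{\circ\circ}+R$. Indeed, the follower is then near $\Gamma(0)$, and the leader is near the closure of $\Gamma([\frac12,\infty))$.

Distances shrink at a bounded exponential rate. Lemma 4, applied at the stopping time $t^+-R$, hence gives $|\delta^+|\ge\exp(-CR)\,r$ and restores the cone. The passage estimate then gives $\delta_{k+1}=\delta^+(1+O(\gamma L))$.

Finally, $r_k\le C\epsilon^{-b/2}J\omega(\delta_k)$ by Eq. (6). Relative to $J\omega(\delta_k)$, all errors are therefore $\tilde O(\sqrt\gamma+\gamma\epsilon^{-b/2})=O(\epsilon^b)$. ∎

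The proofs of Lemma 4 and of the case $r\le1$ also apply to a tangent vector $\xi$, with differences replaced by derivatives. For $\delta_k=dh(\xi_{t_k})/f(x_{t_k})$ they give

$$\delta_{k+1}/\delta_k=1+s\big(N_k+O(\epsilon^b)\big),\qquad|\delta_{k+1}/\delta_k|\ge\exp(-CR),\tag{13}$$

and $|\xi_{t_k}|\asymp\epsilon^2|\delta_k|$. Here $N_k$ does not depend on $\xi$.

### 3. Long lags

Let $M_k=\sigma\int_{t_k}^{t_{k+1}}(\hat Z-Z)\,dW$, and let $Q_k$ be its quadratic variation.

**Lemma 6. The lag is almost a martingale.** *Fix $0<\eta\le a$ and put $r^+=\max(r_k,J^2\epsilon^{-\eta})$. The following holds w.o.p., with constants independent of $\eta$.*

1. *$\delta_{k+1}-\delta_k=M_k+\tilde O(J^2\gamma)$.*
2. *$Q_k\le CJ^2r^+$, and $|\delta(t)-\delta_k|\le CJL\sqrt{r^+}$ on $[t_k,t_{k+1}]$.*
3. *If $r_k=r^+$, then $Q_k=J^2r_k\big(1+o(1)+O(r_k/T)\big)$ and $Q_k\ge cJ^2r_k$.*

*Proof.* (1) By Eq. (10), the lap lasts $T+O(\gamma LT)$, and each phase is within $O(\gamma LT)$ of uniform motion. By Eq. (11), each trial therefore has

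$$\int_{t_k}^{t_{k+1}}Y_t\,dt=\int_0^T\bar Y\,d\theta+\tilde O(\gamma T^4).$$

The main terms cancel between the trials, and $\sigma^2T^4\asymp J^2$. The jumps are smaller than the stated error.

(2) Stop when $|\delta(t)-\delta_k|$ exceeds $r^+$. Until then, $|\hat Z-Z|\le CTr^+$, unless the time is exceptional or $\Theta$ is within $2r^+$ of $T\mathbb Z$. By Eq. (10), such times have measure $O(r^+)$. The quadratic variation is thus at most

$$C\sigma^2\big(T^4r^++T^3(r^+)^2\big)\le CJ^2r^+ .$$

The drift is $O(J^2)$. So Eq. (8) bounds the displacement by $CJL\sqrt{r^+}=o(r^+)$, and the stopping does not occur.

(3) By part 2 and Eq. (10), the jump of $\bar Z$ lies between the two phases for a total time $r_k(1+o(1))$. During this time, $|\hat Z-Z|=1/f(\nu)+O(Tr_k)$. Otherwise it is $O(Tr_k)$. Exceptional times contribute $\tilde O(J^4)=o(J^2r_k)$ to $Q_k$. This proves the formula, and also the lower bound when $r_k/T$ is below a small constant $c'$.

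For $r_k\ge c'T$, take two time intervals of length $c''T$, with $c''\ll c'$, just before and just after $\Theta$ crosses $T\mathbb Z$. Across them, $\bar Z(\hat\Theta)$ varies by $O(c''T^2)$, while $\bar Z(\Theta)$ jumps by $\asymp T^2$. On one of the intervals, the two therefore differ by at least $cT^2$. Hence $Q_k\ge cJ^2T$. ∎

## Appendix C: Mathematical argument for the three laws

### 1. Averages over laps

We use initial laws that give negligible mass to $\mathcal N^c$ and satisfy the moment bound of Lemma 3 at all later times. Let $\mathcal G$ be the event that the trials start in $\mathcal N$ and all the above estimates hold. Define

$$\langle g_k\rangle=T^{-3}\,\mathbb E\Big[1_{\mathcal G}\sum_{T^2\le t_k\le T^4}g_k\Big].$$

By Eq. (10), $\langle1\rangle=1+O(\gamma L)$. We use three facts.

First, if $g_k$ has polynomially bounded second moment, it may be replaced by its conditional mean at $t_k$. The error is negligible because $\mathbb P(\mathcal G^c)$ is negligible.

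Second, Eq. (3) gives $|\frac d{dt}\log|\hat X-X||\le C\exp(C|v|+C|\hat v|)$, and likewise for tangent vectors. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes negligibly to the mean change of these logarithms over $[0,T^4]$.

Third, let $\epsilon\le\varsigma\le1/\epsilon$. If $\Xi=1+\varsigma(N+O(\epsilon^b))$ and $|\Xi|\ge\exp(-CR)$ on $\mathcal G$, then

$$\mathbb E\Big[1_{\mathcal G}\,\big|\log|\Xi|-\log|1+\varsigma N|\big|\Big]=\tilde O(\epsilon^{b/2}).\tag{14}$$

Indeed, the logarithms differ by $O(\epsilon^{b/2})$ when $|N+1/\varsigma|\ge\epsilon^{b/2}$. The remaining event has probability at most $\epsilon^{b/2}$. On it, the first logarithm is $O(R)$, and the second is integrated directly.

### 2. Proof of Theorem 1

Start from $\pi$, with any nonzero tangent vector that is independent of the future noise. Equations (13) and (14) give

$$\mathbb E\log\frac{|\xi_{T^4}|}{|\xi_0|}=T^3\big\langle\log|\delta_{k+1}/\delta_k|\big\rangle+O(T^2)=T^3\big(\Lambda(s)+o(1)\big).$$

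Here we used $|\Lambda(s)|\le CL$. Summing over consecutive intervals of length $T^4$ yields $\lambda T\ge\Lambda(s)-o(1)$.

Conversely, apply Eq. (13) to all vectors of a fixed basis at once. This gives

$$\log\|\partial X_{T^4}/\partial X_0\|\le\sum_k\log\big(|1+sN_k|+Cs\epsilon^b\big)+O(T^2)$$

w.o.p. By Eq. (14), the mean is at most $T^3(\Lambda(s)+o(1))$. By subadditivity, $\lambda T^4$ is at most this mean. ∎

### 3. Proof of Theorem 2

Fix the parameters and two distinct initial states. As a new initial law, take the law of the pair at a uniformly chosen time in $[0,t]$. Its marginals have stationary limit points as $t\to\infty$. By Lemma 3, it meets the requirements of Sec. C 1 for all large $t$.

Along the original trials, $\mathbb E\log|\hat X-X|$ is locally bounded in time and bounded above. Telescoping therefore shows that, under the new law and for large $t$,

$$\mathbb E\log\frac{|\hat X_{T^4}-X_{T^4}|}{|\hat X_0-X_0|}\le1 .\tag{15}$$

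Averages over $[T^2,T^4]$ under the new law differ from the original averages over $[0,t]$ by an amount that vanishes as $t\to\infty$. It is thus enough to treat any sequence of such initial laws with $\epsilon\to0$.

Put

$$S=\log\frac T{2J^2}\asymp L,\qquad U(r)=\frac{\log(r/J^2)}S,\qquad U_k=U(r_k)\le1 .$$

Along a subsequence, the law of $U_k$ under $\langle\cdot\rangle$ converges to a probability measure $\mathcal M$ on $[-\infty,1]$. We show that $\mathcal M$ is uniform on $[0,1]$.

**Step 1. The limit law has constant density on $(0,1]$.** Let $\chi$ be Lipschitz and vanish below some positive number. Define an even function $g$ by $g(0)=0$ and

$$g''(\delta)=\frac{\chi(U(r))}r-\frac{2S}T\int_0^1\chi,\qquad r=\operatorname{dist}(\delta,T\mathbb Z).$$

The right side has mean zero, so $g$ is $T$-periodic, with $|g'|\le CL$ and $|g|\le CTL$. By telescoping, $\langle g(\delta_{k+1})-g(\delta_k)\rangle=o(1)$.

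We expand each increment to second order and use Lemma 6, with $\eta$ so small that $J^2\epsilon^{-2\eta}$ lies below the support of $\chi\circ U$. By part 1, the linear term averages to $\tilde O(J^2\gamma)$. By part 2, wherever $\chi$ contributes, $r$ changes within a lap by a factor $1+O(\epsilon^{\eta/3})$. In the quadratic term we may thus evaluate $g''$ at $\delta_k$ and replace the squared increment by $M_k^2$, at a cost of $o(J^2)$. Since $M_k^2-Q_k$ has conditional mean zero,

$$\Big\langle\chi(U_k)\frac{Q_k}{J^2r_k}\Big\rangle=\frac{2S\langle Q_k\rangle}{TJ^2}\int_0^1\chi+o(1).\tag{16}$$

The left side is bounded. We may hence assume that $2S\langle Q_k\rangle/(TJ^2)$ converges to a finite $c_*$.

For $\chi$ supported in $(0,1)$, part 3 of Lemma 6 turns Eq. (16) into $\int\chi\,d\mathcal M=c_*\int\chi$. For $\chi\ge0$ with $\chi(1)=1$, it gives $c\,\mathcal M(\{1\})\le c_*\int\chi$. So there is no atom at $1$.

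**Step 2. Chaos empties the shortest scales.** Fix $0<\eta\le b/4$. Reduce $\delta$ modulo $T$ and put $u=\delta/J^2$. Define an even function $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and

$$\Psi''(u)=\frac{\chi_\eta\big(S^{-1}\log(1+|u|)\big)}{1+|u|},\qquad\chi_\eta=1_{[0,\eta]}-1_{(\eta,2\eta]} .$$

Then $|\Psi'|\le S$, and $\Psi$ is constant where $U\ge2\eta$. We estimate the mean increment of

$$\mathcal L=\log|\delta|+B\,\Psi(u),$$

where $B$ is a constant to be chosen. All constants below are independent of $\eta$.

If $U_k>3\eta$, the increment is $o(1)$ by part 2 of Lemma 6.

If $U_k\le3\eta$, Lemma 5 applies. Put $\varrho=\omega(\delta_k)/J$, so that $\varrho^2\le C|u|\le C\epsilon^{-b}$. By Eq. (14), the mean increment of $\log|\delta|$ is $\Lambda(\varrho/|u|)+o(1)$. Up to $o(1)$, that of $\Psi$ is

$$P=\mathbb E\,\Psi(u+\varrho N)-\Psi(u)=\varrho^2\,\mathbb E\Big[N^2\int_0^1(1-\theta)\,\Psi''(u+\theta\varrho N)\,d\theta\Big].$$

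We have $\varrho^2|\Psi''(u+\theta\varrho N)|\le C(1+N^2)$. This is clear if $\varrho|N|\le|u|/2$, and otherwise $\varrho\le C|N|$. Hence $|P|\le C$.

Now suppose $U_k\le\eta/2$. Then $\Psi''>0$ at all points reached with $|N|\le L$, so

$$P\ge\frac{c\varrho^2}{1+|u|}-o(1).$$

We claim that $\varrho/|u|=J\omega(\delta_k)/|\delta_k|$ is at least $s_c+a/2$ whenever $|u|$ is below a small constant $c_1$. For $|\delta_k|$ below a suitable constant, this follows from Eq. (6) and $s\ge s_c+a$. For larger $|\delta_k|$, the ratio is at least $c/\sqrt{|u|}$, which proves the claim.

So $\Lambda(\varrho/|u|)\ge c_2>0$ for $|u|\le c_1$. For $|u|\ge c_1$, Eq. (6) gives $\varrho^2\ge c|u|$, and thus $P\ge c_3>0$. Since $\Lambda$ is bounded below, a large $B$ makes the mean increment of $\mathcal L$ at least

$$\begin{cases}c_2-o(1),&U_k\le\eta/2,\\-C,&\eta/2<U_k\le3\eta,\\-o(1),&U_k>3\eta .\end{cases}$$

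On the other hand, telescoping with Eqs. (12) and (15) gives $\langle\mathcal L_{k+1}-\mathcal L_k\rangle\le o(1)$. By Step 1,

$$c_2\,\mathcal M([-\infty,0])\le C\,\mathcal M([\eta/2,3\eta])\le3Cc_*\eta .$$

Letting $\eta\to0$ gives $\mathcal M([-\infty,0])=0$. Hence $c_*=1$, and $\mathcal M$ is uniform on $[0,1]$.

**Step 3. From lags to spike times.** At a spike, the phase is within $\tilde O(J)$ of $T\mathbb Z$. Suppose that $U_k$ is bounded away from zero from above, that is, $U_k\ge\eta$ for a fixed $\eta>0$. By Eq. (10) and part 2 of Lemma 6, the spike of $X$ after $t_k$ is then at distance $r_k(1+o(1))$ from the nearest spike of $\hat X$. Each spike determines $D(t)$ for a time $T(1+o(1))$. So $U(D)$ has the same limit law as $U_k$, which is the statement of Theorem 2. ∎

### 4. Proof of Theorem 3

We use the same initial laws. The identity $c_*=1$ means that

$$\langle Q_k\rangle=\frac{TJ^2}{2S}\,(1+o(1)),\qquad S=2\log(1/\gamma)+O(1).$$

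On $\mathcal G$, each count equals the corresponding phase increment divided by $T$, up to $O(1)$. By part 1 of Lemma 6, the drift of the lag over a counting window is $\tilde O(KJ^2\gamma)=\tilde O(T)$. Therefore

$$\hat n(t)-n(t)=\frac\sigma T\int_t^{t+KT}(\hat Z-Z)\,dW+\tilde O(1).$$

We average over $t\in[T^2,T^4]$. Boundary effects are of lower order, since $KT\le CT^{5/2}$. By the Itô isometry, the mean square of the integral term is

$$\frac{K\langle Q_k\rangle}{T^2}(1+o(1))=\frac{K\gamma^2}{2S}(1+o(1)).$$

This is of order $1/(\gamma L)$, and so dominates the $\tilde O(1)$ error.

After each visit to the ball around $X_*$, a fixed time passes before the next spike with probability at least $1/2$. The counts thus have fourth moments $O((KT)^4)$, and $\mathcal G^c$ contributes negligibly. This proves the first assertion.

For independent stimuli, Lemmas 2 and 3 apply to each trial. The drifts cancel as before, since that step does not use common noise. By Eqs. (10) and (11), the quadratic variation of the lag per lap is now

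$$2\sigma^2\int_0^T\bar Z^2\,d\theta\;(1+o(1))=2\zeta J^2T\,(1+o(1)).$$

The same calculation gives $2\zeta K\gamma^2(1+o(1))$. ∎
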